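# Stable Representations of Multi-Objective Policies through Weighted Trajectory Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy in a Markov decision process with $k$ objectives can be shown to a user as $k+1$ weighted trajectories whose average return is exactly the value of the policy. We ask whether similar policies can be given similar representations, and study two kinds of rules. For deterministic rules, continuity alone can force the number of trajectories to exceed the dimension of the policy space, even with one objective. For rules that share a random seed across policies, the dependence on the numbers of states and actions disappears, and we determine the tradeoff that remains. With binary rewards and horizon $H$, the best worst-case Lipschitz constant achievable with $m$ trajectories is $H^{k/(m-k)}$ up to logarithmic factors, for all fixed $m>k$. Thus $k+1$ trajectories require a constant of order $H^k$, whereas $O(k\log(kH))$ trajectories allow one that is polynomial in $k$ and $\log H$.

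## 1 Introduction

Systems that personalize sequential decisions need to show policies to people. A navigation app, for example, might describe a commuting strategy by a few possible trips, each with a weight. Shao et al. (2023) formalized this idea as a *weighted trajectory set*: a list of trajectories that the policy can produce, weighted so that their average return equals the policy's value in all $k$ objectives. They showed that $k+1$ trajectories suffice, computed them efficiently, and used them in comparison queries to elicit a user's preferences.

**Stability.** That guarantee concerns one policy at a time, but a user sees many closely related policies. Elicitation performs binary search over mixing probabilities, and a deployed policy is adjusted whenever traffic estimates are updated. If a negligible adjustment replaces the displayed trips with different ones, a user who notices anything beyond the $k$ objectives will react to a change that is barely present in the policy. We therefore want the display to move in proportion to the policy.

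This leads to two questions:

> *(1) How many trajectories are needed for the representation to depend continuously on the policy?*
>
> *(2) If randomization is allowed, how stable can a representation with $m$ trajectories be?*

**Contributions.** Section 2 defines the *sensitivity* of a representation rule as its Lipschitz constant in expected total variation. Section 3 answers (1) exactly for every Markov decision process (MDP) with deterministic transitions. The answer is one more than the dimension of the policy space, regardless of the rewards. Section 4 contains our main result, which answers (2). For binary rewards and fixed $k$, it gives the following bounds, none of which depends on the number of states or actions.

| Number of trajectories | Optimal worst-case sensitivity |
|---|---|
| $k+1$ | $\tilde\Theta(H^k)$ |
| $2k$ | $\tilde\Theta(H)$ |
| any fixed $m>k$ | $\tilde\Theta(H^{k/(m-k)})$ |
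| $k+\lceil k\log(kH)\rceil$ | $(k\log H)^{O(1)}$ |

**Related Work.** Reducing the support of a distribution while preserving $k$ expectations is known as recombination (Litterer and Lyons, 2012). Later work controls the error on other test functions (Hayakawa et al., 2022), and Wang and Li (2026) give a sharp covariance bound for unbiased reductions. These results concern a single input distribution. Coupling the outputs for different inputs is the subject of correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007), which solves our problem when $k=0$. To our knowledge, the tradeoff between size and stability under exact constraints has not been studied. Appendix A credits the tools we use.

## 2 Problem Setup

**Sequential decision model.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial state, a horizon $H$, and rewards in $[0,1]^k$, where $k\ge1$. Policies are Markov, and may be randomized and time dependent. Let $\Omega$ be the set of all trajectories of length $H$. We write $\Phi(\tau)$ for the total reward of a trajectory $\tau$ and $q^\pi$ for the distribution on $\Omega$ induced by a policy $\pi$.

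We assume that rewards are multiples of $1/Q$ for an integer $Q$, and that the *resolution* $\Delta=QH$ is at least $2$. Binary rewards have $\Delta=H$. Set $d=k+1$ and
$$a_\tau=(1,Q\Phi(\tau))\in\mathcal G:=\{1\}\times\{0,\dots,\Delta\}^k,\qquad Ax=\sum_{\tau}x_\tau a_\tau\quad(x\in\mathbb R^\Omega).$$
We write $\mathbb R^Z$ for the vectors supported on $Z\subseteq\Omega$, $x|_Z$ for restriction to $Z$, and $\mathbf e_\tau$ for a unit vector. The logarithm $\log$ has base 2.

**Representation rules.** A *representation* of a distribution $\mu$ on $\Omega$ is a vector $\nu\ge0$ with
$$\operatorname{supp}\nu\subseteq\operatorname{supp}\mu,\qquad A\nu=A\mu .$$
Thus $\nu$ is a distribution with the same expected return as $\mu$. For $\mu=q^\pi$, this is a weighted trajectory set in the sense of Shao et al., without their size limit.

A *rule* $\sigma$ maps each $q^\pi$ to a representation of it. It may use a random seed, which is shared by all inputs. It has *size* $m$ if every output is, with probability one, a representation supported on at most $m$ trajectories. It has *sensitivity* $L$ if all inputs $\mu,\mu'$ satisfy
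$$\mathbb E\|\sigma(\mu)-\sigma(\mu')\|_1\le L\|\mu-\mu'\|_1 .$$
To interpret this, consider users with arbitrary utilities $\Omega\to[0,1]$ who notice only differences larger than $\epsilon$. By Markov's inequality, the probability that even one of them can distinguish the two displays is at most $L\|\mu-\mu'\|_1/(2\epsilon)$.

**Technical Challenges.** Correlated sampling chooses trajectories stably, but their average return is inexact. Correcting the weights means solving a linear system, which may be badly conditioned and may have no nonnegative solution. Rounding the input is also insufficient. Exactness forces us to account for the rounding error at every finer scale, and each scale adds to the sensitivity. We need to control the conditioning with only $m$ trajectories while visiting a bounded number of scales.

## 3 Representing Policies with Deterministic Rules

Unroll the MDP into a layered graph. Its vertices are the reachable pairs $(t,s)$ with $t<H$, together with a sink. Each pair has one outgoing edge for every available action and possible next state, and the edges of the last layer enter the sink. Feasible trajectories are then source–sink paths. Define
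$$D=\sum_{v\ne\text{sink}}(\operatorname{outdeg}(v)-1).$$
With deterministic transitions, $D$ is the number of free parameters of a policy at reachable pairs. It can be of order $|\mathcal S||\mathcal A|H$.

**Theorem 1.** *(i) Every MDP has a deterministic rule of size $D+1$ and sensitivity $4H(D+1)$. (ii) If the transitions are deterministic, then every continuous deterministic rule has size at least $D+1$, whatever the rewards are.*

**Proof Sketch.** The upper bound is an order-preserving flow decomposition. For the lower bound, a continuous rule induces a self-map of the polytope of flows. The support condition makes this map preserve every face, so its image contains the interior. Most interior points need $D+1$ paths. The full proof, like those of the later results, is in the appendices.

## 4 Representing Policies with a Shared Seed

By Theorem 1, a small rule must have discontinuities. A seed lets us place them at random locations.

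**Theorem 2.** *Let $m>k\ge1$, and let $\Delta=QH\ge2$.*

*(i) Every MDP with these parameters has a rule of size $m$ and sensitivity at most*
$$(m\log\Delta)^{O(1)}\,(2m\Delta)^{k/(m-k)},$$
*where the implicit constant is absolute. The rule is defined on all distributions on $\Omega$, and the bound holds for all of them.*

*(ii) There is an MDP with these parameters and deterministic transitions in which every rule of size $m$ has sensitivity at least*
$$\frac{(\Delta-1)^{k/(m-k)}-2}{2m}.$$

Because part (i) covers all distributions, it also applies to history-dependent policies and to changes in the transition probabilities.

### 4.1 Rare Trajectories Force Instability

Given $x_0,\dots,x_M\in\{0,\dots,\Delta\}^k$, the associated *corridor MDP* has one decision, made at the initial state. Action $i$ starts a deterministic trajectory with return $x_i/Q$.

**Lemma 1.** *Let $M\ge m$ and $\lambda>1$. Suppose that for each $i\ge1$ there is an affine function $f_i$ with $f_i(x_i)=1$ and $|f_i(x_j)|\le1/\lambda$ for all $j<i$. Then every rule of size $m$ for the corridor MDP has sensitivity at least $(\lambda-1)(M+1-m)/(2M)$.*

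We introduce the actions one at a time, with rapidly decreasing probabilities. Imitating a new action by reweighting older ones is expensive, so a stable rule usually displays it. Later changes are too small to remove it. To obtain Theorem 2(ii), we use the $k$ objectives as the digits of a number in base $\Delta-1$. This leaves room for a geometric progression with $m-k$ steps and ratio about $\Delta^{k/(m-k)}$.

### 4.2 Removing the Dependence on the Size of the MDP

The upper bound has two stages. The first reduces an arbitrary distribution to a moderate number of trajectories.

**Proposition 1.** *There is a rule on all distributions on $\Omega$ whose size and sensitivity are both $(2k\log\Delta)^{O(1)}$.*

It uses a stable way to sample and a way to discard outliers.

**Lemma 2.** *Let $\mathcal F$ be a finite nonempty family of functions $\Omega\to[-1,1]$, let $0<\alpha\le1$, and let $N\ge8\ln(2|\mathcal F|)/\alpha^2$. There is a seeded map $\rho\mapsto Y(\rho)\in(\operatorname{supp}\rho)^N$ on distributions with two properties. Almost surely, the sample mean of every $f\in\mathcal F$ is within $\alpha$ of its mean under $\rho$. Moreover, $\Pr[Y(\rho)\ne Y(\rho')]\le4N\|\rho-\rho'\|_1$.*

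Let $\mathcal X$ be the family of nonempty sets of the form $\{a\in\mathcal G:a^\top\Sigma a\le1\}$ with $\Sigma\in\mathbb R^{d\times d}$.

**Lemma 3.** *Let $N\ge8d$ and $\beta=8d^2\ln(Nd\Delta^2)$. For any $y_1,\dots,y_N\in\mathcal G$, there is $X\in\mathcal X$ such that $I=\{i:y_i\in X\}$ has at least $3N/4$ elements. There are also linear functionals $\psi_i$, $i\in I$, such that*
$$\sum_{i\in I}\psi_i(x)y_i=x\quad(x\in\operatorname{span}X),\qquad|\psi_i(x)|\le\beta/N\quad(x\in X).$$

For every nonempty $X\subseteq\mathcal G$, fix a basis $B(X)\subseteq X$ of $\operatorname{span}X$ whose parallelepiped has maximum volume. By Cramer's rule, all points of $X$ have coordinates in $[-1,1]$ in this basis.

For each $X\in\mathcal X$, put into $\mathcal F$ the indicator of $a_\tau\in X$. Also put in each $B(X)$-coordinate of $a_\tau$, defined to be zero when $a_\tau\notin X$. The sets in $\mathcal X$ are cut out by halfspaces in the variables $aa^\top$, so Sauer's lemma gives $\ln(2|\mathcal F|)=O(k^3\log\Delta)$. Set
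$$\alpha=\frac1{2d\beta},\qquad J=\lceil\log(4d\beta)\rceil.$$
Since $\beta$ is logarithmic in $N$, some $N=(2k\log\Delta)^{O(1)}$ satisfies the hypotheses of both lemmas.

**Algorithm 1: Sampling and absorbing**

On input $\mu$, set $\nu=0$ and $U=\Omega$. For rounds $t=1,2,\dots$:

1. **Absorb.** Skip this step if $t\le J$. Otherwise let $B=B(X_1\cup\dots\cup X_{t-J})$. Let $Z$ consist of those $\tau\in U$ for which $a_\tau$ is a combination of $B$ with coefficients in $[-2,2]$. Write $A(\mu|_Z)=\sum_{b\in B}e_b b$. Add $\sum_b e_b\Psi_{s(b)}(b)$ to $\nu$, where $s(b)$ is the first round with $b\in X_{s(b)}$. Remove $Z$ from $U$.
2. **Sample.** Let $M_t=\mu(U)$. If $M_t=0$, return $\nu$. Otherwise draw $Y=Y(\mu|_U/M_t)$ by Lemma 2, using a fresh part of the seed. Apply Lemma 3 to the vectors $a_{Y_i}$, obtaining $X_t$, $I_t$ and $(\psi_i)$. Define $\Psi_t(x)=\sum_{i\in I_t}\psi_i(x)\mathbf e_{Y_i}$.
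3. **Correct.** Let $Z=\{\tau\in U:a_\tau\in X_t\}$ and $\kappa=(M_t/N)\sum_{i\in I_t}\mathbf e_{Y_i}$. Add $\kappa+\Psi_t(A(\mu|_Z)-A\kappa)$ to $\nu$. Remove $Z$ from $U$.

Each round represents at least half of the remaining mass exactly. The absorbing step forces new samples to lie well outside the region already covered. A volume argument then bounds the number of rounds, however small the probabilities in $\mu$ are.

### 4.3 Compressing to $m$ Trajectories

Set
$$\ell=\Big\lfloor\big((m+1)^{k+1}\Delta^k\big)^{1/(m-k)}\Big\rfloor,\qquad K=(m+1)\ell .$$

**Proposition 2.** *On distributions supported on at most $n$ trajectories, there is a rule of size $m$ and sensitivity $O(Kn^{7/2}\log(Kn))$.*

A *short relation* is a nonzero $z\in\mathbb Z^\Omega$ with $Az=0$ and $\|z\|_\infty\le\ell$. A set of trajectories is *free* if it supports no short relation. Subsets of free sets are free. For $C\subseteq\Omega$, a vector $\nu$ is *$C$-admissible* if it is nonnegative outside $C$ and $C\cup\operatorname{supp}\nu$ is free.

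**Lemma 4.** *Free sets have at most $m$ elements. For every $C$-admissible $\nu$ and every $y\ge0$, there is a $C$-admissible vector $\nu'=\mathrm{Ins}_C(\nu,y)$, supported on $C\cup\operatorname{supp}\nu\cup\operatorname{supp}y$, such that*
$$A\nu'=A(\nu+y),\qquad\|\nu'-\nu\|_1\le K\|y\|_1 .$$

We insert the input from coarse to fine scales. The algorithm keeps a *record* $(C,V,\gamma,\nu)$, where $C$ contains the trajectories committed to the output, $V$ contains those visible so far, and $\gamma$ is the current scale. It also keeps an uninserted remainder $r$ and a correction $c\in\mathbb R^C$. Let
$$W=600Kn^2,\qquad h=\lceil\log(4n(W+2))\rceil .$$
Each occurrence of $\theta$ below is a fresh uniform number in $(0,1]$ taken from the seed.

**Algorithm 2: Jumping and halving**

On input $\rho$, set $C=V=\emptyset$, $\nu=c=0$, $r=\rho$ and $\gamma=1$. Repeat the following phase.

1. **Jump, if possible.** A *witness* is a pair $(v,\nu^\circ)\in\mathbb R^V\times\mathbb R^C$ with
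$$\gamma/2\le v_j\le2\gamma\ \ (j\in V),\qquad A(\nu+v)=A\nu^\circ,\qquad\|\nu-\nu^\circ\|_1\le3Kn\gamma .$$
   If there is none, go to step 2. Otherwise take the lexicographically first witness and proceed as follows.
   - On the subspace $\{x\in\mathbb R^V:Ax\in A\mathbb R^C\}$, let $\Lambda x$ be the vector in $\mathbb R^C$ of least Euclidean norm with $A\Lambda x=Ax$. Let $E$ be the span of the eigenvectors of $\Lambda^\top\Lambda$ with eigenvalue at most $(100Kn)^2$.
   - Write $r-v=\xi+z$ with $\xi\in E$ and $z\perp E$. Set $c\leftarrow c+\Lambda\xi$. If $z=0$, return $\nu^\circ+c$.
   - Let $\gamma'$ be the smallest number in $\{2^{\theta+i}:i\in\mathbb Z\}$ that is at least $\|z\|_2$. With $t=4\gamma'/\gamma$, set
   $$\nu\leftarrow\nu^\circ+t(\nu-\nu^\circ),\qquad r\leftarrow z+tv,\qquad\gamma\leftarrow\gamma'.$$
2. **Halve, $h$ times.** Set $\gamma\leftarrow\gamma/2$. For each $j\in\Omega$, let $y_j$ be the largest number in $\{(\theta+i)\gamma:i=0,1,\dots\}$ that is at most $r_j-\gamma$, or zero if there is none. Set $\nu\leftarrow\mathrm{Ins}_C(\nu,y)$, $r\leftarrow r-y$ and $V\leftarrow\operatorname{supp}y$.
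3. **Commit.** Add to $C$ every $j$ with $\nu_j>W\gamma$.

**Proof Technique.** For inputs at distance $\delta$, a rounding decision at scale $\gamma$ differs with probability about $\delta/\gamma$. It then changes the output by about $K\gamma$. So each visited scale costs about $K\delta$, and halving alone could visit infinitely many scales.

The jump prevents this. Directions that the committed trajectories can absorb cheaply are handled linearly, and the algorithm moves directly to the scale of what is left. The committed trajectories cannot absorb that part cheaply. Hence a new trajectory must soon become visible or committed, which can happen only $2n$ times.

**Proof of Theorem 2(i).** Compose Propositions 1 and 2 with independent seeds, taking $n=(2k\log\Delta)^{O(1)}$. A representation of a representation of $\mu$ is a representation of $\mu$, and sensitivities multiply. Finally, $K\le(m+1)^2(2m\Delta)^{k/(m-k)}$ and $\log K=O(k\log(m\Delta))$. ∎

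**Corollary 1.** *Size $k+\lceil k\log(k\Delta)\rceil$ suffices for sensitivity $(2k\log\Delta)^{O(1)}$. Conversely, if size $m>k$ and sensitivity $L$ are achievable in every MDP of resolution $\Delta$, then*
$$(m-k)\log(2mL+2)\ge k\log(\Delta-1).$$

**Computational Complexity.** Algorithm 1 proves existence, and we do not claim that it is efficient. Algorithm 2 makes polynomially many calls to linear programming, eigendecomposition, and integer programming in at most $m+1$ variables. The last of these takes polynomial time for fixed $m$ (Lenstra, 1983). Replacing Algorithm 1 with the flow decomposition of Theorem 1(i) therefore gives a rule for Markov policies that uses polynomially many such calls. It has the same exponent $k/(m-k)$, with an extra factor polynomial in $|\mathcal S||\mathcal A|H$ in the sensitivity.

## 5 Discussion

Carathéodory's theorem says that $k+1$ trajectories suffice for exactness. Our results show what further trajectories buy: with $k+j$ of them, the optimal sensitivity is essentially the $j$-th root of its value at $k+1$.

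Some dependence on the resolution is unavoidable. Taking $H=1$ and $Q\to\infty$ in Theorem 2(ii) shows that, for unrestricted rewards, the sensitivity cannot be bounded in terms of $k$, $m$ and the size of the MDP. The cause is exactness in the presence of rare events. If the value may be approximate, an average of correlated samples has constant sensitivity.

Two questions remain. One is whether the bound of Theorem 2(i), with no dependence on $|\mathcal S|$ or $|\mathcal A|$, can be achieved in polynomial time. The other is to close the gap between our bounds when $k$ grows. They agree up to $(m\log\Delta)^{O(1)}$ for all $m\ge2k$, but differ by a further factor $m^{O(k/(m-k))}$ for smaller $m$.

## A Related Work

**Stable algorithms.** Our definition of sensitivity follows the shared-randomness Lipschitz continuity of Kumabe and Yoshida (2023). Randomly shifted rounding is standard there and in replicable learning (Impagliazzo et al., 2022). Topological lower bounds for replicability appear in Chase et al. (2023).

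**Polytopes and flows.** Theorem 1 applies two known ideas. The order-preserving decomposition underlies the triangulations of Danilov et al. (2012). Surjectivity of face-preserving maps is the principle behind the polytopal Sperner lemma (De Loera et al., 2002).

**Tools for Theorem 2.** Lemma 2 applies correlated sampling to a tilted product distribution. Lemma 3 is a version of the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004). Maximum-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2008). The counting in Lemma 4 is Siegel's lemma. Short relations were used to sparsify integer solutions by Eisenbrand and Shmonin (2006) and Aliev et al. (2017).

## B Proof of Theorem 1

**(i)** Let $f(e)$ and $f(v)$ be the probabilities that the policy uses edge $e$ and vertex $v$. For two policies, $\|f-f'\|_1\le H\|q^\pi-q^{\pi'}\|_1$.

At each non-sink vertex $v$, divide $[0,f(v))$ into consecutive half-open intervals of lengths $f(e)$, one for each outgoing edge, in a fixed order. Do the same for the incoming edges, if there are any. A point of $[0,1)$ starts at the source. It leaves each vertex by the edge whose outgoing interval contains it, and is translated onto that edge's incoming interval at the next vertex. Let $\nu_\tau$ be the measure of the points that follow $\tau$.

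Each edge $e$ carries mass $f(e)$, so the expected return is exact. A path of positive weight uses only edges of positive flow, so it lies in the support of the Markov policy.

The points following a given prefix form an interval. The cuts at $v$ increase the number of these intervals by at most $\operatorname{outdeg}(v)-1$. Hence the size is at most $D+1$.

The interval of a fixed $\tau$ is the intersection of $H$ intervals whose endpoints are linear in $f$, with coefficients in $\{-1,0,1\}$. Therefore $|\nu_\tau-\nu'_\tau|\le2\|f-f'\|_1$. Summing over at most $2(D+1)$ paths gives the sensitivity bound.

**(ii)** The polytope $\mathcal P$ of unit flows has dimension $D$, and its vertices are the paths. Assume $D\ge1$, since otherwise the claim is trivial.

With deterministic transitions, each $f\in\mathcal P$ is the flow of the policy that chooses outgoing edges in proportion to $f$. Its trajectory distribution $q_f$ is continuous in $f$. Indeed, $q_f(\tau)$ is a product of ratios when all edges of $\tau$ have positive flow, and it is always at most $\min_{e\in\tau}f(e)$.

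Let $F(f)$ be the flow of $\sigma(q_f)$. The map $F:\mathcal P\to\mathcal P$ is continuous, and $f(e)=0$ implies $F(f)(e)=0$. So $F$ maps each face into itself, and its restriction to $\partial\mathcal P$ is homotopic to the identity within $\partial\mathcal P$ along straight lines. If $F$ missed an interior point, radial projection from that point would extend this restriction to a map $\mathcal P\to\partial\mathcal P$. The identity of a sphere would then be null-homotopic, which is false.

Thus $F$ covers the interior of $\mathcal P$. Finitely many convex hulls of at most $D$ vertices cannot do so. ∎

## C Proofs of Lemma 1 and Theorem 2(ii)

**Proof of Lemma 1.** Let the rule have finite sensitivity $L$. Point masses represent themselves, so $L\ge1$. Identify policies with distributions on $\{0,\dots,M\}$, and set
$$\mu_0=\mathbf e_0,\qquad\mu_i=(1-\delta_i)\mu_{i-1}+\delta_i\mathbf e_i,\qquad\nu_i=\sigma(\mu_i),$$
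with $\delta_i\in(0,1)$ chosen below. For $i\ge1$, exactness gives
$$\sum_j(\nu_i(j)-\nu_{i-1}(j))f_i(x_j)=\delta_i\Big(1-\sum_j\mu_{i-1}(j)f_i(x_j)\Big)\ge\delta_i(1-1/\lambda).$$
If $\nu_i(i)=0$, both representations are supported on indices below $i$. This forces $\|\nu_i-\nu_{i-1}\|_1\ge(\lambda-1)\delta_i$. The expected distance is at most $2L\delta_i$, so
$$\Pr[\nu_i(i)=0]\le\frac{2L}{\lambda-1}.$$
Also $\nu_0(0)=1$.

Fix $\eta>0$. Once $\mu_i$ has been chosen, pick $\kappa_i>0$ with $\Pr[0<\nu_i(i)\le\kappa_i]\le\eta$, and require all later $\delta_j$ to be at most $\eta\kappa_i/(2LM)$. Then $\mathbb E\|\nu_M-\nu_i\|_1\le\eta\kappa_i$. By Markov's inequality,
$$\Pr[\nu_M(i)=0]\le\Pr[\nu_i(i)=0]+2\eta.$$
At least $M+1-m$ coordinates of $\nu_M$ vanish, so
$$M+1-m\le\frac{2LM}{\lambda-1}+2\eta(M+1).$$
Let $\eta\to0$. ∎

**Proof of Theorem 2(ii).** Let $b=\Delta-1$ and $\lambda=\lfloor b^{k/(m-k)}\rfloor$. The claim is trivial unless $\lambda\ge2$.

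Every integer $u\in[0,b^k]$ can be written as $\sum_{j=1}^k b^{j-1}w_j(u)$ with $w(u)\in\{0,\dots,b\}^k$. Writing $\mathbf 1$ for the all-ones vector, define $m+1$ points of $\{0,\dots,\Delta\}^k$:
$$x_0=\mathbf 1,\qquad x_i=\mathbf 1+b\mathbf e_i-\mathbf e_{i+1}\ \ (1\le i<k),\qquad x_{k+i}=\mathbf 1+w(\lambda^i)\ \ (0\le i\le m-k).$$
For $1\le i<k$, the function $f_i(x)=1-x(i+1)$ equals $1$ at $x_i$ and vanishes at all earlier points.

The function $\varphi(x)=\sum_j b^{j-1}(x(j)-1)$ vanishes at $x_0,\dots,x_{k-1}$ and equals $\lambda^i$ at $x_{k+i}$. So we may take $f_{k+i}=\varphi/\lambda^i$. Lemma 1 with $M=m$ gives sensitivity at least $(\lambda-1)/(2m)$. ∎

## D Proof of Proposition 1

We analyze both algorithms by running them on two inputs at $\ell_1$ distance $\delta$ with the same seed.

**Observation 1.** *Suppose that each run makes at most $T$ decisions, and that the outputs are within $L_0\delta$ if all decisions agree. Suppose also that, whenever the earlier decisions agree and the next can differ, there is a number $s>0$, determined by the inputs and the past, such that:*

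- *the next decisions differ with conditional probability at most $p\delta/s$;*
- *if they differ, the outputs are within $L_0\delta+L_1s$.*

*Then the expected distance between the outputs is at most $(L_0+TpL_1)\delta$.*

This follows by summing over the position of the first disagreement.

**Proof of Lemma 2.** For $Y\in\Omega^N$, let $\mathrm{err}_\rho(Y)$ be the largest error of a sample mean over $\mathcal F$. Define
$$p_\rho(Y)=\rho^{\otimes N}(Y)\,\big(1-\mathrm{err}_\rho(Y)/\alpha\big)_+ .$$
For an independent sample, Hoeffding's lemma gives $\mathbb E\,\mathrm{err}_\rho\le\sqrt{2\ln(2|\mathcal F|)/N}\le\alpha/2$. So $p_\rho$ has total mass at least $1/2$. Since $|\mathrm{err}_\rho-\mathrm{err}_{\rho'}|\le\|\rho-\rho'\|_1$,
$$\|p_\rho-p_{\rho'}\|_1\le(N+1/\alpha)\|\rho-\rho'\|_1\le2N\|\rho-\rho'\|_1 .$$
Let the seed list independent uniform pairs $(Y,u)\in\Omega^N\times[0,1]$. Output the first $Y$ with $u<p_\rho(Y)$. It has positive weight, so it is accurate and lies in $(\operatorname{supp}\rho)^N$.

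The first pair accepted by either of two runs is rejected by the other with probability $\|p_\rho-p_{\rho'}\|_1/\sum_Y\max(p_\rho(Y),p_{\rho'}(Y))$. This is at most $4N\|\rho-\rho'\|_1$. ∎

**Proof of Lemma 3.** Start with $I=\{1,\dots,N\}$ and write $G=\sum_{i\in I}y_iy_i^\top$, with pseudoinverse $G^+$. While some $i\in I$ has $y_i^\top G^+y_i>\beta/N$, delete the first such index.

At most $d$ deletions lower the rank. Any other deletion multiplies the product of the nonzero eigenvalues of $G$ by $1-y_i^\top G^+y_i<e^{-\beta/N}$. This product is at most $(Nd\Delta^2)^d$. It is also a positive integer, being a coefficient of the characteristic polynomial up to sign. So there are at most $N/(8d)$ such deletions at each rank, and at most $d+N/8\le N/4$ deletions overall.

For the final $G$, let
$$X=\{a\in\mathcal G\cap\operatorname{range}G:\ a^\top G^+a\le\beta/N\}.$$
Since $\mathcal G$ is finite, $X\in\mathcal X$: take $\Sigma$ to be $(N/\beta)G^+$ plus a large multiple of the projection onto $\ker G$. Every surviving vector lies in $X$. No deleted vector does, because decreasing $G$ can only increase $a^\top G^+a$ for vectors that remain in its range.

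Set $\psi_i(x)=y_i^\top G^+x$. Then $\sum_i\psi_i(x)y_i=GG^+x=x$ on $\operatorname{span}X$, and Cauchy–Schwarz gives the bound on $X$. ∎

**Proof of Proposition 1.**

**Size.** If round $t>J$ draws a sample, then $X_t$ contains a vector that was not absorbed in step 1. This vector either lies outside $\operatorname{span}B$ or has a coordinate of absolute value greater than $2$. So, compared with $X_1\cup\dots\cup X_{t-J}$, the set $X_1\cup\dots\cup X_t$ has either larger rank, or the same rank and more than twice the maximum basis volume.

These volumes lie in $[1,(d\Delta)^d]$, since their squares are positive integer Gram determinants. The algorithm therefore stops within
$$T=Jd\,(1+d\log(d\Delta))+1$$
rounds. Its output uses at most $NT$ trajectories, all in $\operatorname{supp}\mu$.

**Exactness.** We have $A\Psi_t(x)=x$. So whenever $Z$ is removed from $U$, the vector $A\nu$ increases by $A(\mu|_Z)$. At termination, $A\nu=A\mu$.

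**Nonnegativity.** Each index $i\in I_t$ receives weight $M_t/N$ from $\kappa$. By the accuracy of the sample, the $B(X_t)$-coordinates of $A(\mu|_Z)-A\kappa$ have absolute value at most $\alpha M_t$. Step 3 thus changes that weight by at most $d\alpha M_t\beta/N=M_t/(2N)$.

Accuracy also shows that step 3 removes at least a $3/4-\alpha\ge1/2$ fraction of the remaining mass. Absorbing steps use $\Psi_t$ only from round $t+J$ on, when at most $2^{-J}M_t$ mass remains. Together they change the weight of $i$ by at most $2d\,2^{-J}M_t\beta/N\le M_t/(2N)$. Hence the output is nonnegative.

**Sensitivity.** The decision in a round is its sample, or the choice to stop. Given the samples, steps 1 and 3 each add a linear function of $\mu|_U$. Each of these functions has $\ell_1$ operator norm at most $3d\beta$, because $\|\Psi_t(b)\|_1\le\beta$ for $b\in X_t$.

Let $\Gamma=6d\beta T$. While the decisions agree, the two runs have the same set $U$, and their vectors $\nu$ are within $\Gamma\delta$. At the next decision, put $s=\max(\mu(U),\mu'(U))$. Everything that either run adds from then on has norm at most $\Gamma s$.

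If both masses are positive, the normalized restrictions are within $2\delta/s$, so the samples differ with probability at most $8N\delta/s$. If exactly one is positive, the same bound holds because $\delta\ge s$. If neither is positive, both runs stop. Observation 1 gives sensitivity $\Gamma(1+16NT)=(2k\log\Delta)^{O(1)}$. ∎

## E Proof of Proposition 2

**Proof of Lemma 4.** On a set of $m+1$ trajectories, there are $(\ell+1)^{m+1}$ vectors with entries in $\{0,\dots,\ell\}$. The number of their possible images under $A$ is at most
$$((m+1)\ell+1)((m+1)\ell\Delta+1)^k<((m+1)(\ell+1))^{k+1}\Delta^k\le(\ell+1)^{m+1}.$$
Two of them have the same image, and their difference is a short relation.

To define $\mathrm{Ins}_C$, add the coordinates $y_j$ one at a time, making all choices in a fixed order. Suppose that adding $y_j$ makes $C\cup\operatorname{supp}\nu$ non-free. Then $j$ is a new element, and every short relation on this set involves $j$. Choose one with $z_j\ge1$, and replace $\nu$ by $\nu-tz$ for the largest $t$ that keeps the coordinates outside $C$ nonnegative. This preserves $A\nu$ and removes an element from the set. Repeat until the set is free.

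The weight of $j$ only decreases, so the values of $t$ sum to at most $y_j$. At most $m$ other coordinates change, each by at most $\ell y_j$. The total change is at most $(1+m\ell)y_j\le Ky_j$. ∎

**Proof of Proposition 2.**

**Invariants.** Between operations, the following hold.

- (I1) The vector $\nu$ is $C$-admissible, $c\in\mathbb R^C$, and $C\cup\operatorname{supp}\nu\subseteq V\subseteq\operatorname{supp}\rho$.
- (I2) $A(\nu+c+r)=A\rho$.
- (I3) On $V$ we have $\gamma\le r_j\le9\gamma$, and outside $V$ we have $r_j=\rho_j\le9\gamma$. At the start of a phase, $9$ can be replaced by $2$.

They hold initially, and committing preserves them.

In a halving step, each $j\in V$ has $r_j\ge2\gamma$ at the new scale, so $y_j>0$. Thus $V$ never shrinks. If $y_j>0$, the new remainder lies in $[\gamma,2\gamma)$. Otherwise it is unchanged and smaller than $2\gamma$. Lemma 4 gives the other invariants.

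In a jump, after $c$ is updated,
$$A\rho=A(\nu^\circ+c+z).\tag{1}$$
The witness equation $A(\nu-\nu^\circ+v)=0$ then gives (I2). Outside $C$, the vector $\nu$ is multiplied by $t>0$, so (I1) holds. On $V$, we have $tv_j\in[2\gamma',8\gamma']$ and $|z_j|\le\gamma'$. Outside $V$, we have $z_j=\rho_j\le\gamma'$. This gives (I3).

**Movement.** Consider a phase that starts at scale $\gamma$. Without a jump, it inserts mass at most $2n\gamma$, and so moves $\nu$ by at most $2Kn\gamma$.

With a jump, $\|r-v\|_2\le2\sqrt n\,\gamma$. Hence
$$\|\Lambda\xi\|_1\le200Kn^2\gamma,\qquad\gamma'<2\|z\|_2\le4\sqrt n\,\gamma .$$
Just after the jump, $\|\nu-\nu^\circ\|_1\le12Kn\gamma'$. The halving steps then insert mass at most $9n\gamma'$. So for the rest of the phase,
$$\|\nu-\nu^\circ\|_1\le21Kn\gamma'.\tag{2}$$
In either case the phase moves $\nu+c$ by at most $(3+200+84)Kn^2\gamma\le W\gamma/2$. The next phase starts at scale at most $2^{-h}\cdot4\sqrt n\,\gamma\le\gamma/2$. Counting the output as the last value of $\nu+c$, and summing over phases, we obtain:
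$$\text{after the start of a phase at scale }\gamma,\ \ \nu+c\text{ moves by at most }W\gamma\text{ in total.}\tag{3}$$

**Progress.** We claim that every completed phase enlarges $C$ or $V$. Suppose that one does neither. Let $\gamma_0,\nu_0,r_0$ be the values just before its first halving step, and let $\nu_1,r_1$ be the values after its last. Define
$$\eta=r_1+\nu_1|_{\Omega\setminus C}\ge0 .$$
Nothing was committed, so
$$\|\eta\|_1\le n(W+2)2^{-h}\gamma_0\le\gamma_0/4.$$
Also $\eta=r_0$ outside $V$, and
$$A(\nu_0+r_0-\eta)=A(\nu_1|_C).\tag{4}$$

Suppose first that the phase had no jump. The vector $v=r_0-\eta$ belongs to $\mathbb R^V$, and its entries on $V$ lie in $[\gamma_0/2,2\gamma_0]$. Moreover,
$$\|\nu_0-\nu_1|_C\|_1\le2Kn\gamma_0+\gamma_0/4\le3Kn\gamma_0.$$
By (4), the pair $(v,\nu_1|_C)$ was a witness at the start of the phase. This is a contradiction.

Suppose instead that the phase had a jump. Then $\gamma_0=\gamma'$ and $A(\nu_0+r_0)=A(\nu^\circ+z)$. The vector $x=z-\eta$ belongs to $\mathbb R^V$, and (4) gives $Ax=A(\nu_1|_C-\nu^\circ)$. So $x$ lies in the domain of $\Lambda$. By (2) and the minimality of $\Lambda x$,
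$$\|\Lambda x\|_2\le21Kn\gamma_0 .$$
On the other hand, $z\perp E$ and $\|z\|_2>\gamma_0/2$. So $x$ has distance more than $\gamma_0/4$ from $E$, and the definition of $E$ gives $\|\Lambda x\|_2\ge25Kn\gamma_0$. This is again a contradiction, and the claim follows.

Since $|C|+|V|\le2n$, the algorithm returns within $2n+1$ phases.

**Correctness.** By (1), the output has image $A\rho$. It is supported on $C$, which is a free subset of $\operatorname{supp}\rho$ and so has at most $m$ elements. When $j$ is committed, $c_j=0$ and $\nu_j>W\gamma$. By (3), its final weight is positive.

**Sensitivity.** The decisions are the vector $y$ in each halving step and, in each jump, the value $\gamma'$ or the choice to return. There are at most $T=(2n+1)(h+1)$ of them.

While the decisions agree, the two runs have the same record, and hence the same witnesses, maps $\Lambda$ and subspaces $E$. Write $\tilde r,\tilde c,\tilde z$ for the vectors of the second run. A halving step leaves $r-\tilde r$ unchanged, and a jump replaces it by its orthogonal projection $z-\tilde z$. Therefore
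$$\|r-\tilde r\|_2\le\delta,\qquad\|z-\tilde z\|_2\le\delta,\qquad\|c-\tilde c\|_1\le L_0\delta,\quad\text{where }L_0=100(2n+1)n^{3/2}K .$$

For a halving step, let $s$ be the scale before it. Coordinate $j$ of $y$ differs only if a point of the shifted grid lies between $r_j-s/2$ and $\tilde r_j-s/2$. The two inputs involve at most $2n$ coordinates, so the decisions differ with probability at most
$$\frac{\|r-\tilde r\|_1}{s/2}\le\frac{2\sqrt{2n}\,\delta}{s}.$$
By Lemma 4 and (3), each run subsequently moves $\nu+c$ by at most $9Kns+Ws\le2Ws$.

For a jump, let $s$ and $s'$ be the larger and smaller of $\|z\|_2$ and $\|\tilde z\|_2$. If $s=0$, both runs return. Otherwise the decisions differ with probability at most
$$\min\{1,\log(s/s')\}\le\frac{2(s-s')}{s}\le\frac{2\delta}{s},$$
where the minimum is $1$ when $s'=0$. By (2) and (3), each output lies within $2s(21Kn+W)\le4Ws$ of that run's current $\nu^\circ+c$.

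Observation 1 now applies with $p=2\sqrt{2n}$ and $L_1=8W$. The sensitivity is at most
$$L_0+TpL_1=O(Kn^{7/2}\log(Kn)).\qquad∎$$
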